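# Collective Choice Without Knowledge of the Population: Decentralized Equilibria and the Optimal Level of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the collective choice game of Salhab, Malhamé and Le Ny, $N$ agents travel to one of $l$ destinations while staying close to their mean. The known equilibrium strategies require the distribution of the population. We remove this requirement for agents with identical controllable dynamics, bounded initial states and bounded additive preferences. Each agent knows its own data and the initial mean, and observes the mean control in white noise of small intensity $\nu$. We construct one feedback law that is an $\epsilon$-Nash equilibrium for every population, whether or not the other agents react to a deviation. Up to a logarithmic factor, $\epsilon$ is at most of order $\nu+\min\{1,(N\nu)^{-2}\}$. For scalar integrators with two destinations and a wide enough range of preferences, no non-randomized law improves either term. In that game, exact observation rules out a vanishing error, and the best noise level and the best error are both $N^{-2/3}$ up to logarithms. When independent noises enter through the agents' inputs, observing the mean state suffices for an error $O(N^{-1/2})$.

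## I. Introduction

A swarm choosing a nest, or an electorate choosing a candidate, does not begin with a census. Its members know their own situation and see, imperfectly, where the group is heading.

Salhab, Malhamé and Le Ny [1] modeled such decisions by a mean field game (MFG) [2], [3] in which each agent must end near one of several destinations. Their equilibria correspond to the fixed points of a finite dimensional map, of which there may be several. To compute this map, an agent needs all the initial states or their distribution, whereas in a standard linear quadratic MFG the initial mean is enough. The version with noisy dynamics [4] has the same requirement, and it too can have several equilibria [5].

We ask whether selfish agents can do without this information. It is suggested in [4] that the distribution could be learned by a consensus algorithm. Learning, however, creates an incentive problem. If the group selects its equilibrium from what it observes, then near a tie a single agent may redirect everyone. Observation noise dilutes this influence, but it also makes learning more expensive. We quantify both effects.

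Unknown populations have been treated in MFG theory by observing a sample of agents under long run average costs [6], by placing a prior on the distribution [7], and by correcting erroneous initial data in linear quadratic games [8]. The principle that noise makes small players negligible is classical [9]. The closest results are those of Kearns et al. [10] and Cummings et al. [11] on static games. There, a trusted mediator collects the types and selects an equilibrium under differential privacy, with error $\tilde O(N^{-1/3})$ for every type profile in [11]. Our game has no mediator. Agents communicate only through costly motion, and we obtain a matching lower bound.

## II. Problem Statement and Contributions

### A. Deterministic Case

Agent $i\in\{1,\dots,N\}$ has dynamics $\dot x_i=Ax_i+Bu_i$, with $x_i(0)=x_i^0\in\mathbb R^n$ and $u_i\in\mathbb R^m$. Its cost is

$$J_i=\mathbb E\Big[\int_0^T\Big(\frac q2|x_i-\bar x|^2+\frac r2|u_i|^2\Big)dt+\min_{1\le j\le l}\Big(\frac M2|x_i(T)-p_j|^2+\gamma_{ij}\Big)\Big].\tag{1}$$

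A bar denotes a population average, and $q,r,M>0$. The numbers $\gamma_{ij}$ are private preferences, and $\gamma=0$ gives the basic model of [1]. We call $\theta_i=(x_i^0,\gamma_i)$ the *type* of agent $i$ and $(\theta_1,\dots,\theta_N)$ the *configuration*.

**Assumption 1.** The pair $(A,B)$ is controllable and $B$ has full column rank. The types range over $\Theta=\{|x^0|\le R,\ \max_j|\gamma_j|\le R\}$.

This assumption holds throughout. No probability law is placed on the configuration. Each agent knows its own type and the initial mean $\bar x^0$, and observes

$$Y(t)=\int_0^t\bar u\,ds+\nu W(t),\tag{2}$$

where $W$ is a standard Brownian motion and $\nu\ge0$.

### B. Stochastic Case

We also allow $dx_i=(Ax_i+Bu_i)dt+\sigma B\,dw_i$, with $\sigma>0$ fixed and $w_0,\dots,w_N$ independent Brownian motions. The signal is then (2) with

$$\nu W=\frac\sigma N\sum_{i=1}^Nw_i+\nu_0w_0,\qquad \nu^2=\frac{\sigma^2}N+\nu_0^2 .$$

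If $\nu_0=0$, then $B\,dY=d\bar x-A\bar x\,dt$, so observing $Y$ means observing the mean state. The deterministic case is $\sigma=0$, $W=w_0$.

### C. Equilibrium Concept and our Contributions

Let $(\mathcal F_t)$ be generated by $w_0,\sigma w_1,\dots,\sigma w_N$. Let $\mathcal U$ be the space of progressively measurable controls with $\mathbb E\int_0^T|u|^2dt<\infty$.

A *protocol* is a family of nonanticipating laws

$$u_i(t)=\kappa_i(t,\theta_i,\bar x^0,\sigma w_i,Y).$$

An agent can recover $\sigma w_i$ from its own state. The laws may depend on $N$, $\nu$ and the public parameters, and they use no other randomization. We require the closed loop to have a unique solution with controls in $\mathcal U$ for every configuration, also when one agent replaces its law by an arbitrary process in $\mathcal U$.

**Definition 1.** A protocol has *error at most* $\epsilon$ if, in every configuration, no agent lowers its cost by more than $\epsilon$ by switching to any $u\in\mathcal U$, in either of two situations:

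- (O) the control processes of the other agents stay fixed;
- (F) the other agents keep their feedback laws and react to the new signal.

We write $\epsilon^*(N,\nu)$ for the infimum of the errors of all protocols.

The deviating agent may thus know the whole configuration. Condition (O) says that the resulting behavior is an approximate equilibrium of the complete information game, and is not sustained by threats. Condition (F) says that misleading the group does not pay. The two coincide for the strategies of [1], which do not react to other agents.

Put $\eta=\min\{1,1/(N\nu)\}$, with $\eta=1$ if $\nu=0$. For small $\nu$ and large $N$, we prove the following.

1. For every game above, $\epsilon^*\le C(\nu\log^{l-1/2}(1/\nu)+\eta^2)$ if $\sigma=0$, and $\epsilon^*\le C\nu$ if $\sigma>0$ (Sections III and IV).
2. For deterministic scalar integrators with two destinations and $R$ large enough, $\epsilon^*\ge c(\nu+\eta^2)$ (Sections V and VI).

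The lower bound covers all protocols, including those that keep the collective decision random and reveal it gradually.

### D. Notation

The positive constants $c,C,\nu_*,N_*$, and those implicit in $O(\cdot)$, depend only on $A,B,q,r,M,T,R,\sigma$ and the destinations. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For a random variable, $\|X\|^2=\mathbb E|X|^2$. For a process, $\|u\|^2=\mathbb E\int|u|^2dt$ over the interval under discussion. We set $\operatorname{sign}0=1$.

## III. Tracking Problem and Approximate Fixed Points

Let $0<\nu\le\nu_*$ and define

$$\Lambda=\begin{cases}\log^{l-1/2}(1/\nu)&\text{if }\sigma=0,\\ 1&\text{if }\sigma>0,\end{cases}\qquad \tau=\nu\Lambda .$$

We take $\nu_*$ small enough that $\nu\le\tau\le T/2$. The agents will learn on $[0,\tau]$ and travel on $[\tau,T]$.

### A. Tracking Problem

On $[\tau,T]$, write the noiseless trajectory starting from $x$ as $\Phi x+Su$, and its final value as $\Phi_Tx+S_Tu$. Set

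$$Q_0=rI+MS_T^*S_T,\qquad Q=Q_0+qS^*S .$$

For $p$ in the convex hull $\mathcal P$ of the destinations, let

$$v_p=MQ_0^{-1}S_T^*(p-\Phi_T\bar x^0),\qquad z_p=\Phi\bar x^0+Sv_p .$$

The paths $z_p$ are the candidate mean trajectories identified in [1]. The *tracking cost* is (1) restricted to $[\tau,T]$, with $z_p$ in place of $\bar x$. Let $V(x,\gamma,p)$ be its infimum over $\mathcal U$ when the state at time $\tau$ is $x$.

**Lemma 1.** For $\theta=(x^0,\gamma)\in\Theta$, $p\in\mathcal P$ and $x\in\mathbb R^n$, there are a point $f(\theta,p)\in\mathcal P$ and a control $u^*(\theta,p,x)$, driven only by the agent's own noise after $\tau$, with the following properties.

(i) $|V(x,\gamma,p)|\le C(1+|x|^2)$ and $|V(x,\gamma,p)-V(x',\gamma,p)|\le C(1+|x|+|x'|)|x-x'|$.

(ii) $\|u^*\|\le C(1+|x|)$. The tracking cost of $u^*$ from $x$ equals $V$ if $\sigma>0$. It is $V+O(\tau)$ if $\sigma=0$ and $|x-x^0|=O(\tau)$.

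(iii) For a fixed bounded linear map $\Xi$,
$$\mathbb Eu^*=v_p+MQ^{-1}S_T^*\big(f(\theta,p)-p\big)+\Xi(x^0-\bar x^0)+O(|x-x^0|).$$

(iv) There is a set $\mathcal P_\nu\subset\mathcal P$ with at most $\nu^{-C}$ points such that, for every configuration, the map $F(p)=\frac1N\sum_if(\theta_i,p)$ satisfies $\min_{p\in\mathcal P_\nu}|F(p)-p|^2\le C\nu$.

*Proof:* See Appendix A. ∎

### B. Encoding the Fixed Point Map

The point $f(\theta,p)$ is the expected destination of an agent who believes that the group is heading for $p$. The next lemma lets the population transmit the whole map $F$ at once. For $\sigma=0$ it uses the dyadic decomposition familiar from private counting [12].

**Lemma 2.** There are a finite dimensional vector $\varphi(\theta)$ with $|\varphi(\theta)|\le1$ and matrices $H(p)$ such that, for a standard Gaussian vector $G$,

$$|f(\theta,p)-H(p)\varphi(\theta)|\le C\nu,\qquad \mathbb E\max_{p\in\mathcal P_\nu}|H(p)G|^2\le C\Lambda^2 .$$

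*Proof:* See Appendix A. ∎

## IV. Nash Equilibrium

Fix orthonormal step functions $\psi_k\in L^2([0,\tau];\mathbb R^m)$, one for each component of $\varphi$. Every agent applies the same law.

1. **Signal.** On $[0,\tau]$, use $u_i=\sqrt\tau\sum_k\varphi_k(\theta_i)\psi_k$.
2. **Select.** At time $\tau$, compute $\hat\varphi_k=\tau^{-1/2}\int_0^\tau\psi_k\cdot dY$. Let $\hat p$ minimize $|H(p)\hat\varphi-p|$ over $\mathcal P_\nu$, with ties broken in a fixed order.
3. **Track and steer.** On $(\tau,T]$, use
$$u_i=u^*(\theta_i,\hat p,x_i(\tau))-\frac{\mathcal I}{\nu},\qquad \mathcal I(t)=Y(t)-Y(\tau)-\int_\tau^tv_{\hat p}\,ds .$$

The point $\hat p$ misses the fixed point equation by $O(\sqrt\tau)$. Without the steering term, an agent near the boundary of a basin of attraction could regret its choice by that much. Steering holds the mean on the selected path, at a cost that is quadratic in the mismatch.

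**Theorem 3.** Let $0\le\nu\le\nu_*$.

(i) If $\sigma=0$ and $\nu\ge1/N$, the protocol has error at most $C\big(\nu\log^{l-1/2}(1/\nu)+(N\nu)^{-2}\big)$. If $\sigma=0$ and $\nu<1/N$, then $\epsilon^*\le C$.

(ii) If $\sigma>0$, the protocol has error at most $C\nu$. In particular, for large $N$, agents who observe only their own state and the mean state achieve error $O(N^{-1/2})$ in every configuration.

*Proof:* See Appendix B. ∎

The theorem needs no uniqueness or stability of the fixed points, and no restriction on the horizon or the social weight.

## V. Lower Bounds in the Binary Choice Case

In this section $\sigma=0$, $n=m=1$, $A=0$, $B=1$, and the destinations are $\pm1$. The parameters $q,r,M,T>0$ are arbitrary. We use configurations in which all agents start at $0$ and agent $i$ has preference term $-b_is$ for destination $s=\pm1$.

Let $\dot\Gamma=\Gamma^2/r-q$ and $\dot P=P^2/r$, with $\Gamma(T)=P(T)=M$. Put

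$$g(t)=\frac{M^2}re^{-\frac2r\int_t^T\Gamma},\qquad g_0(t)=\frac{M^2}re^{-\frac2r\int_t^TP},\qquad \beta=\int_0^T(g_0-g)\,dt .$$

On $[0,T)$ we have $\Gamma>P$. Hence $g_0>g$ there, and $\beta>0$.

**Assumption 2.** The game is the one just described, and $R\ge4\beta$.

### A. Random Approximate Equilibria

We now work on $[0,T]$ and take adjoints in $\mathcal U$. Let $Su=\int_0^\cdot u$ and $Lu=M\int_0^Tu$. Put $K=qS^*S$, $Q_0=rI+L^*L/M$ and $Q=Q_0+K$. Given the agents' controls, define

$$s_i=\operatorname{sign}(Lu_i+b_i),\qquad \mu=LQ^{-1}K\bar u,\qquad y=Q_0^{-1}L^*\bar s .$$

Thus $s_i$ is the destination of agent $i$, and $\mu$ measures the pull of the group. For a random variable $s$, let

$$\mathcal Ds=\int_0^T(g_0-g)\,\mathbb E_ts\,dt,\qquad \Pi_b(s)=\mathbb E[s(\mu+b)]+\frac12\int_0^Tg\,\|\mathbb E_ts\|^2dt .$$

The operator $\mathcal D/\beta$ fixes constants and has norm one on both $L^2$ and $L^\infty$.

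**Lemma 4.** Under Assumption 2, suppose the controls satisfy (O) with $\epsilon\le1$, and put $\epsilon_1=\epsilon+1/N$.

(i) $\mathbb E\int_0^tu_i^2\le C(t+\epsilon)$ for all $t\le T$.

(ii) $\|\bar u-y\|+\|\mu-\mathcal D\bar s\|\le C\sqrt\epsilon$. The process $y$ is a martingale with $|y|\le C$. With $v=M/(r+MT)$, we have $\mathbb Ey(t)=v\,\mathbb E\bar s$ and $\|y(t)-v\alpha\|\le C\|\bar s-\alpha\|$ for every real $\alpha$.

(iii) The variable $s_i$ maximizes $\Pi_{b_i}$ over $\pm1$-valued variables up to $C\epsilon_1$. Moreover, $\|u_i-Q^{-1}(K\bar u+L^*s_i)\|\le C\sqrt{\epsilon_1}$ and
$$J_i=\tfrac M2+\tfrac12\langle\bar u,(K-KQ^{-1}K)\bar u\rangle-\sup_s\Pi_{b_i}(s)+O(\epsilon_1).$$

(iv) If a random variable $\mu'$ satisfies $\pm(\mu'+b_i)\ge\beta/16$ almost surely, then $\|s_i\mp1\|\le C(\sqrt{\epsilon_1}+\|\mu-\mu'\|)$. In particular, $\|s_i-\operatorname{sign}b_i\|\le C\sqrt{\epsilon_1}$ whenever $|b_i|\ge2\beta$.

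*Proof:* See Appendix C. ∎

In [1], a sufficiently dispersed Gaussian population has a unique deterministic fixed point. The next inequality plays that role for random approximate equilibria, whatever the timing of the information. Its proof follows the idea of assembling binary problems into a total variation problem [13].

**Lemma 5.** In the setting of Lemma 4, suppose that $N'$ of the agents have $b_k=h\big(k-\frac{N'+1}2\big)$, $k=1,\dots,N'$, with $0<h\le4\beta/N$. Let $\vartheta=\frac h2\sum_{k=1}^{N'}s_k$. For every real $\vartheta_*$ with $|\vartheta_*|\le N'h/2$ and every $\lambda\in(0,1]$,

$$\mathbb E[(\vartheta-\mu)(\vartheta-\vartheta_*)]\le\frac\lambda2\|\vartheta-\vartheta_*\|^2+\frac{C\epsilon_1}\lambda .$$

*Proof:* See Appendix C. ∎

### B. The Cost of Learning

**Theorem 6.** Under Assumption 2, for $0\le\nu\le\nu_*$, every protocol that satisfies (O) in all configurations has $\epsilon+1/N\ge c\nu$.

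*Proof:* See Appendix C. ∎

The proof builds two populations that differ in a fraction of order $\sqrt\nu$ of their members and must set off in opposite directions. The signal cannot separate them early enough.

### C. The Cost of Manipulation

**Theorem 7.** Under Assumption 2, $\epsilon^*(N,\nu)\ge c\eta^2$ for all $N\ge N_*$ and all $\nu\ge0$.

*Proof:* See Appendix C. ∎

The proof rests on a dichotomy. If the collective decision is random in some configuration, an agent profits by biasing the noise on which it depends. If it is essentially never random, then in some configuration an agent is pivotal and profits by imitating another type. The second half adapts the monotonicity argument of Muller and Satterthwaite [14].

## VI. The Optimal Level of Noise

**Theorem 8.** Under Assumption 2, for $N\ge N_*$ and $0\le\nu\le\nu_*$,

$$c\,(\nu+\eta^2)\ \le\ \epsilon^*(N,\nu)\ \le\ C\big(\nu\log^{3/2}(1/\nu)+\eta^2\big),$$

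where the logarithmic term is read as zero at $\nu=0$. Consequently:

(i) As $N\to\infty$ with $\nu=\nu_N\le\nu_*$, the error $\epsilon^*$ tends to zero if and only if $\nu_N\to0$ and $N\nu_N\to\infty$.

(ii) $cN^{-2/3}\le\inf_{\nu\le\nu_*}\epsilon^*(N,\nu)\le CN^{-2/3}\log N$. Any $\nu\le\nu_*$ that meets this upper bound equals $N^{-2/3}$ up to a logarithmic factor.

*Proof:* The upper bound is Theorem 3 with $l=2$. Theorem 7 gives the lower bound $c\eta^2$. If $N\nu$ exceeds a large constant, Theorem 6 also gives $\epsilon^*\ge c\nu$. Otherwise $\eta$ is bounded below, so $\eta^2\ge c\nu$. Both consequences follow from the two-sided bound, taking $\nu=N^{-2/3}(\log N)^{-1/2}$ for the upper bound in (ii). ∎

## VII. Conclusion

A large group can reach an approximate equilibrium of the collective choice game knowing only its initial mean and a noisy record of its motion. In the deterministic binary game of Assumption 2, some noise is also necessary, and we have determined the best error up to a logarithmic factor.

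The lower bounds concern that game and laws without private randomization. We have not shown that the logarithm is needed, or that the rate $N^{-1/2}$ for noisy dynamics is optimal. Agents with different dynamics or terminal weights, which [1] also considers, are not covered.

## Appendix A

All estimates are uniform in $\tau\in[0,T/2]$.

### A. Proof of Lemma 1

Write the terminal cost as $\frac M2|x(T)|^2-\chi(x(T))$, where

$$\chi(y)=\max_j\big(Mp_j\cdot y-\tfrac M2|p_j|^2-\gamma_j\big)$$

is convex and Lipschitz. Let $u^\circ$ minimize the noiseless tracking cost with $\chi$ omitted. Then

$$Qu^\circ=qS^*(z_p-\Phi x)-MS_T^*\Phi_Tx,\qquad Qv_p=qS^*(z_p-\Phi\bar x^0)+MS_T^*(p-\Phi_T\bar x^0).$$

Subtracting gives

$$u^\circ=v_p-MQ^{-1}S_T^*p+\Xi(x-\bar x^0),\qquad \Xi=-Q^{-1}(qS^*\Phi+MS_T^*\Phi_T).\tag{3}$$

The final state under $u^\circ$ is $y_0(x)+Dp$, where $y_0$ is affine and $D=MS_T(Q_0^{-1}-Q^{-1})S_T^*$. By Assumption 1, $S$ and $S_T^*$ are injective. Hence $D$ is positive definite, uniformly in $\tau$ by continuity.

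Put $u=u^\circ+u'$, and let $\xi$ be the state generated from zero by $u'$ and the agent's noise. The cross terms vanish by optimality of $u^\circ$. So the tracking cost is a quadratic polynomial in $(x,p)$ plus

$$\tfrac r2\|u'\|^2+\tfrac q2\|\xi\|^2+\tfrac M2\|\xi(T)\|^2-\mathbb E\chi\big(y_0(x)+Dp+\xi(T)\big).\tag{4}$$

The infimum of (4) is bounded at $x=0$ and Lipschitz in $x$. This proves (i).

*Case $\sigma=0$.* For destination $j$, the best control is $u'=MQ^{-1}S_T^*p_j$. The corresponding value of (4) at $x=x^0$ has the form $-a_j(\theta)-Mp_j\cdot Dp$, with $a_j$ bounded. Define the integers

$$\alpha_j(\theta)=\lfloor a_j(\theta)/\nu\rfloor,\qquad \zeta_j(p)=\lfloor Mp_j\cdot Dp/\nu\rfloor .$$

Let $j(\theta,p)$ be the first maximizer of $\alpha_j+\zeta_j$, and let $f=p_{j(\theta,p)}$. Set $u^*=u^\circ+MQ^{-1}S_T^*f$, with $u^\circ$ computed at $x^0$. This control is bounded in norm and is $2\nu$-optimal from $x^0$. Moving the starting point by $O(\tau)$ changes both its cost and $V$ by $O(\tau)$. This gives (ii), and (3) gives (iii).

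For (iv), let $p^*$ maximize over $\mathcal P$ the function

$$\Psi(p)=\frac1N\sum_i\max_j\big(a_j(\theta_i)+Mp_j\cdot Dp\big)-\frac M2\,p\cdot Dp .$$

Write $F^*=F(p^*)$. Bounding $\Psi(F^*)$ from below with the choices $j(\theta_i,p^*)$ gives

$$\Psi(F^*)\ge\Psi(p^*)-2\nu+\tfrac M2(F^*-p^*)\cdot D(F^*-p^*).$$

Hence $|F^*-p^*|^2\le C\nu$. Partition $\mathcal P$ into at most $\nu^{-C}$ sets of diameter at most $\nu$ on which all the $\zeta_j$ are constant. Take one point from each set to form $\mathcal P_\nu$. Since $F$ is constant on each set, (iv) follows.

*Case $\sigma>0$.* We use the Hopf–Cole transformation, as in [4]. Let $\Gamma$ solve the Riccati equation of the quadratic part of (4), and substitute $u'=-r^{-1}B^\top\Gamma\xi+u''$. The quadratic part becomes $\frac r2\|u''\|^2$ plus a constant, and

$$\xi(T)=\int_\tau^T\ell(t)\,(u''dt+\sigma\,dw_i)$$

for a smooth matrix function $\ell$. Feedback preserves controllability, so $\int_t^T\ell\ell^\top$ is positive definite for $t<T$. Define

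$$U(t,y)=r\sigma^2\log\mathbb E\exp\Big(\frac1{r\sigma^2}\,\chi\Big(y+\sigma\int_t^T\ell\,dw_i\Big)\Big),\qquad \pi=\frac{\nabla U}M\in\mathcal P .$$

For $t<T$, the function $U$ is smooth and solves

$$U_t+\tfrac{\sigma^2}2\operatorname{tr}(\ell\ell^\top\nabla^2U)+\tfrac1{2r}|\ell^\top\nabla U|^2=0 .$$

Let $X(t)=y_0(x)+Dp+\int_\tau^t\ell\,(u''ds+\sigma\,dw_i)$. Apply Itô's formula to $U(t,X(t))$ up to a time $T'<T$ and let $T'\uparrow T$. This shows that the bounded feedback $u''=\frac Mr\ell^\top\pi(t,X)$ is optimal in $\mathcal U$. It defines $u^*$ and gives (ii).

Differentiating the equation shows that $\pi(t,X(t))$ is a martingale under this feedback. So $\mathbb Eu''$ is the noiseless optimal control for the linear reward $M\pi(\tau,X(\tau))\cdot\xi(T)$, which means that

$$\mathbb Eu'=MQ^{-1}S_T^*\pi(\tau,X(\tau)).$$

Set $f(\theta,p)=\pi(\tau,y_0(x^0)+Dp)$. Since $\chi$ is Lipschitz, differentiating the Gaussian kernel bounds every derivative of $\pi(\tau,\cdot)$, uniformly in $y$ and $\gamma$. Together with (3), this gives (iii). Finally, $F$ is Lipschitz and has a fixed point in $\mathcal P$ by Brouwer's theorem. A minimal $\nu$-net of $\mathcal P$ therefore satisfies (iv).

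### B. Proof of Lemma 2

Let $\sigma=0$. The condition $j(\theta,p)=j$ consists of $l-1$ inequalities $\alpha_k(\theta)-\alpha_j(\theta)<t_{jk}(p)$, $k\ne j$, with integer thresholds. After a shift, the left sides lie in $\{0,\dots,2^d-1\}$ with $d\le C\log(1/\nu)$. Each point of this set lies in $d+1$ dyadic intervals. Each initial segment is a disjoint union of at most $d+1$ of them.

Index the components of $\varphi$ by the pairs formed by a destination $j$ and a product of $l-1$ dyadic intervals. Put $k_0=l(d+1)^{l-1}$. A component equals $k_0^{-1/2}$ if $(\alpha_k-\alpha_j)_{k\ne j}$ lies in the product, and zero otherwise. Then $|\varphi|=1$ and $f=H(p)\varphi$, where $H(p)$ has at most $k_0$ nonzero columns, each of the form $k_0^{1/2}p_j$.

The components of $H(p)G$ have variance at most $Ck_0^2$. The Gaussian maximal inequality over $\mathcal P_\nu$ gives the bound $Ck_0^2\log(1/\nu)\le C\Lambda^2$.

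Let $\sigma>0$. Multiply $f(\theta,\cdot)$ by a smooth cutoff equal to one on $\mathcal P$ and expand it in a real Fourier series on a cube. By uniform smoothness, the series can be enumerated as $\sum_{k\ge1}f_k(\theta)\omega_k(p)$ with $|\omega_k|\le1$ and $|f_k|\le Ck^{-3}$. For $C_1$ large, take

$$\varphi=(k^2f_k/C_1)_{k\le1/\nu},\qquad H(p)\varphi=C_1\sum_{k\le1/\nu}k^{-2}\omega_k(p)\varphi_k .$$

The truncation error is $O(\nu^2)$. Also $\sup_p|H(p)G|\le C_1\sum_kk^{-2}|G_k|$, which has a bounded second moment.

## Appendix B: Proof of Theorem 3

Zero controls give bounded costs, and all costs are at least $-R$. This settles the case $\sigma=0$, $\nu<1/N$. If $\sigma>0$, then $1/N\le\nu^2/\sigma^2$, so $1/N\le\nu$ and $(N\nu)^{-2}\le C\nu$ for small $\nu_*$. It therefore suffices to prove that the error is at most $C(\tau+(N\nu)^{-2})$ when $1/N\le\nu$.

With or without a deviation, the closed loop is explicit on $[0,\tau]$ and linear in $\mathcal I$ afterwards. It is therefore well posed.

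**Step 1: the mean follows the selected path.** Consider either the protocol itself or a deviation of type (F) with $\|u\|\le C$. On $[\tau,T]$,

$$d\mathcal I=(\mathsf d-k\mathcal I/\nu)\,dt+\nu\,dW,\qquad \mathcal I(\tau)=0,$$

where $k\in\{1,1-1/N\}$. Here $\mathsf d$ is the mean control without the steering terms, minus $v_{\hat p}$. Lemma 1(ii) gives $\|\mathsf d\|\le C$. Young's convolution inequality and the Itô isometry give

$$\|\mathcal I\|^2\le C(\nu^2\|\mathsf d\|^2+\nu^3).\tag{5}$$

The error $e=\bar x-z_{\hat p}$ satisfies $de=Ae\,dt+B(d\mathcal I-\nu_0\,dw_0)$. Each prescribed signal has energy at most $\tau$, and $1/N\le\tau$, so $\|e(\tau)\|\le C\tau$. Integrating by parts,

$$\|\bar x-z_{\hat p}\|\le C(\tau+\|\mathcal I\|+\nu_0)\le C\tau.\tag{6}$$

A deviation of type (O) with $\|u\|\le C$ moves $\bar x$ by $O(1/N)$. So (6) also holds for it, with the original $\hat p$. In every case, replacing $\bar x$ by $z_{\hat p}$ on $[\tau,T]$ changes the cost by $O(\tau)$.

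**Step 2: the cost of following the protocol.** Without a deviation, $\hat\varphi=\frac1N\sum_i\varphi(\theta_i)+\nu\tau^{-1/2}G$. Lemmas 1(iv) and 2 give

$$\|F(\hat p)-\hat p\|^2\le C(\nu+\nu^2\Lambda^2/\tau)\le C\tau .$$

We have $\|x_i(\tau)-x_i^0\|^2\le C\tau$, and $|x_i(\tau)-x_i^0|\le C\tau$ when $\sigma=0$. Given $\mathcal F_\tau$, the controls $u_i^*$ are independent. Averaging Lemma 1(iii) therefore yields $\|\mathsf d\|^2\le C(\tau+1/N)$. By (5), $\|\mathcal I/\nu\|^2\le C\tau$.

Let $\mathcal J$ be the expected cost of tracking $z_{\hat p}$ from $x_i(\tau)$. It is a quadratic functional minus a convex one. Hence

$$\mathcal J(u_i^*-\mathcal I/\nu)+\mathcal J(u_i^*+\mathcal I/\nu)\le2\mathcal J(u_i^*)+C\|\mathcal I/\nu\|^2 .$$

The second term on the left is at least $\mathbb EV(x_i(\tau),\gamma_i,\hat p)$. The interval $[0,\tau]$ costs $O(\tau)$. With Lemma 1(ii), we obtain

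$$J_i\le\mathbb EV(x_i(\tau),\gamma_i,\hat p)+C\tau.\tag{7}$$

**Step 3: the gain from a deviation.** Since $J_i\le C$, only deviations with $\|u\|\le C$ can be profitable. Let $J'$, $x'$ and $p'$ be the resulting cost, state and selected point, with $p'=\hat p$ in case (O). Put $\mathcal E=\mathbb E\int_0^\tau|u|^2$. By Step 1,

$$J'\ge\tfrac r2\mathcal E+\mathbb EV(x'(\tau),\gamma_i,p')-C\tau.\tag{8}$$

Write $\sigma w_i=\frac{\sigma^2}{N\nu}W+w^\perp$. Then $w^\perp$ is a multiple of a Brownian motion independent of $W$, and $\sigma^2/(N\nu)\le\nu$. Let

$$x^\perp=x_i^0+\int_0^\tau e^{A(\tau-t)}B\,dw^\perp .$$

We have $\|x_i(\tau)-x^\perp\|\le C\tau$ and $\|x'(\tau)-x^\perp\|\le C(\tau+\sqrt{\tau\mathcal E})$. By Lemma 1(i), we may replace both states in (7) and (8) by $x^\perp$, at a cost $C(\tau+\sqrt{\tau\mathcal E})$. In case (O), the two expectations then agree.

In case (F), they are expectations of the same functional of $(Y,w^\perp)$ on $[0,\tau]$, under two laws. The deviation adds the adapted drift $(u-u_i)/N$ to $Y$.

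The law of a Brownian motion plus an adapted drift $a$ has relative entropy at most $\frac12\|a\|^2$ with respect to Wiener measure [15]. The relative entropy of our two laws is thus at most $(\mathcal E+\tau)/(N\nu)^2$. Relative entropy dominates the squared Hellinger distance, and the functional has a bounded second moment under both laws. By the Cauchy–Schwarz inequality, the expectations differ by at most $C\sqrt{\mathcal E+\tau}/(N\nu)$.

In both cases,

$$J_i-J'\le C\tau+C\sqrt{\tau\mathcal E}+\frac{C\sqrt{\mathcal E+\tau}}{N\nu}-\frac r2\mathcal E\le C\Big(\tau+\frac1{(N\nu)^2}\Big).$$

## Appendix C

### A. Proof of Lemma 4

The terminal cost of agent $i$ is $\frac M2x_i(T)^2+\frac M2-|Lu_i+b_i|$. Adding $\Delta$ to $u_i$, with the other controls fixed, increases its realized cost by at most

$$\int_0^TG_i\Delta\,dt+C\int_0^T\Delta^2dt,\tag{9}$$

where

$$G_i(t)=ru_i(t)+M(x_i(T)-s_i)+q\big(1-\tfrac1N\big)\int_t^T(x_i-\bar x).$$

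Put $e_i(t)=\mathbb E_tG_i(t)$, that is,

$$e_i=Q_0u_i+(1-\tfrac1N)K(u_i-\bar u)-L^*s_i .$$

Taking $\Delta=-ce_i$ in (O) gives $\|e_i\|^2\le C\epsilon$. Averaging gives $Q_0\bar u=L^*\bar s+\bar e$. Hence $\|\bar u-y\|\le C\sqrt\epsilon$, and first $\|\bar u\|$ and then $\|u_i\|$ are bounded. Consequently $\|ru_i(t)-e_i(t)\|\le C$ for almost every $t$, which proves (i).

The equation for $y$ reads $ry(t)=M\mathbb E_t[\bar s-\int_0^Ty]$. So $y$ is a martingale and

$$y(t)=\frac{M\big(\mathbb E_t\bar s-\int_0^ty\big)}{r+M(T-t)} .$$

A constant input $\alpha$ gives $y\equiv v\alpha$. Linearity and Gronwall's lemma give the stated properties of $y$.

Next, with $x=Su$, completing the square gives $\langle u,Qu\rangle=r\|u+\Gamma x/r\|^2$. Also $x(T)=\int_0^Te^{-\frac1r\int_t^T\Gamma}(u+\Gamma x/r)\,dt$. Maximizing $2\mathbb E[sLu]-\langle u,Qu\rangle$ over $u$ therefore shows that

$$LQ^{-1}L^*=\int_0^Tg\,\mathbb E_t\,dt .$$

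The same holds for $Q_0$ and $g_0$. Since $Q^{-1}KQ_0^{-1}=Q_0^{-1}-Q^{-1}$, we get $LQ^{-1}Ky=\mathcal D\bar s$. This completes (ii).

For a $\pm1$-valued variable $s$, let $u(s)=Q^{-1}(K\bar u+L^*s)$. With $\bar x$ frozen, the cost of a control $u$ is at most

$$\tfrac12\langle u-u(s),Q(u-u(s))\rangle+\tfrac M2+\tfrac12\langle\bar u,(K-KQ^{-1}K)\bar u\rangle-\Pi_{b_i}(s),$$

with equality when $s=\operatorname{sign}(Lu+b_i)$. Freezing $\bar x$ changes the cost of the deviation $u(s)$ by $O(1/N)$. Comparing $u_i$ with all these deviations proves (iii).

For (iv), take the upper sign. The quadratic term of $\Pi_b$ is largest at constant signs, and $(1-s_i)^2=2(1-s_i)$. Hence

$$C\epsilon_1\ge\mathbb E[(1-s_i)(\mu+b_i)]\ge\tfrac\beta{32}\|1-s_i\|^2-\|1-s_i\|\,\|\mu-\mu'\| .$$

The lower sign is symmetric. For the last assertion, take $\mu'=\mathcal D\bar s$, which satisfies $|\mu'|\le\beta$.

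### B. Proof of Lemma 5

For a random variable $Z$ with $|Z|\le N'h/2$, put

$$\mathcal T(Z)=h\sum_k\Pi_{b_k}\big(\operatorname{sign}(b_k+Z)\big).$$

A superscript $t$ will denote a conditionally independent copy given $\mathcal F_t$, so that $\|\mathbb E_ts\|^2=\mathbb E[ss^t]$.

The family $\operatorname{sign}(b_k+\vartheta)$ is the pathwise increasing rearrangement of $(s_k)$. Rearranging preserves $\sum s_k$ and does not decrease $\sum b_ks_k$. Nor does it decrease the quadratic terms, because

$$\sum_ks_ks_k^t=N'-\sum_k|s_k-s_k^t|\le N'-\Big|\sum_ks_k-\sum_ks_k^t\Big|,$$

with equality for increasing families. Thus $h\sum_k\Pi_{b_k}(s_k)\le\mathcal T(\vartheta)$. By Lemma 4(iii),

$$\mathcal T(Z)\le\mathcal T(\vartheta)+C\epsilon_1\quad\text{for every }Z.\tag{10}$$

Replacing the sums over $k$ by integrals gives

$$\mathcal T(Z)=C_0-\|Z-\mu\|^2-\int_0^Tg\,\mathbb E|Z-Z^t|\,dt+O(h),$$

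where $C_0$ does not depend on $Z$. Take $Z=\vartheta-\lambda(\vartheta-\vartheta_*)$. The integral for $Z$ is $1-\lambda$ times the integral for $\vartheta$, so it is no larger. Now (10) yields $\|\vartheta-\mu\|^2-\|Z-\mu\|^2\le C\epsilon_1$. Expanding the square proves the lemma.

### C. Proof of Theorem 6

Let $\nu>0$, and let $a\in(0,1)$ be a constant fixed below. We may assume $\epsilon_1\le a\nu$, since otherwise we are done. Put $N_0=\lceil N\sqrt{a\nu}\rceil$ and $\delta=N_0/N$. Then $\sqrt{a\nu}\le\delta\le2\sqrt{a\nu}\le1/4$ for small $\nu_*$.

We define two configurations, labeled $\pm$. In both, $N'=N-N_0$ agents have the preferences of Lemma 5 with

$$h=\frac{2\beta}{(1-2\delta)N}.$$

The remaining $N_0$ agents have $b_i=\pm2\beta$. Put $\vartheta_*=\pm\beta/2$, so that $|\vartheta_*|\le N'h/2$.

**The two groups move in opposite directions.** By Lemma 4(iv), and then Lemma 4(ii), we have in $L^2$

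$$\bar s\mp\tfrac12=\frac{1-2\delta}\beta(\vartheta-\vartheta_*)+O(\sqrt{\epsilon_1}),\qquad \mu-\vartheta_*=\frac{1-2\delta}\beta\,\mathcal D(\vartheta-\vartheta_*)+O(\sqrt{\epsilon_1}).$$

Let $X=\|\vartheta-\vartheta_*\|$. Since $\mathcal D/\beta$ has norm one, Lemma 5 with $\lambda=2\delta$ gives

$$2\delta X^2-C\sqrt{\epsilon_1}\,X\le\mathbb E[(\vartheta-\mu)(\vartheta-\vartheta_*)]\le\delta X^2+C\epsilon_1/\delta .$$

Hence both $X$ and $\|\bar s\mp\frac12\|$ are at most $C\sqrt{\epsilon_1}/\delta$. Put $t_1=a\nu$. Lemma 4(ii) gives

$$\mathbb E^\pm\Big|\frac{Y(t_1)}{t_1}\mp\frac v2\Big|^2\le C\Big(\frac\epsilon{t_1}+\frac{\epsilon_1}{\delta^2}+\frac{\nu^2}{t_1}\Big)\le C\Big(\frac{\epsilon_1}{a\nu}+\frac\nu a\Big).\tag{11}$$

**The two signals are close in law.** The drift of $Y$ is $d^0(Y)+d^\pm(Y)$. The functional $d^0$ collects the $N'$ common agents and is the same in both configurations. By Lemma 4(i),

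$$\mathbb E^\pm\int_0^{t_1}|d^\pm|^2\le C\delta^2(t_1+\epsilon)\le Ca^2\nu^2 .$$

A process of diffusion type whose drift has finite energy has the Girsanov exponential as its density with respect to the driftless law [16, Sec. 7.2]. Let $Z^\pm$ be these densities on $[0,t_1]$, relative to the law of $\nu W$. Let $Z^0$ be the exponential associated with $d^0$, set to zero where $\int|d^0|^2=\infty$. Its integral is at most one. Therefore

$$\int\big(\sqrt{Z^\pm}-\sqrt{Z^0}\big)^2\le2-2\,\mathbb E^\pm\sqrt{Z^0/Z^\pm}\le\mathbb E^\pm\log\frac{Z^\pm}{Z^0}=\frac1{2\nu^2}\,\mathbb E^\pm\!\int_0^{t_1}|d^\pm|^2\le Ca^2 .$$

Fix $a$ so small that the two laws of $Y$ on $[0,t_1]$ are within $1/4$ in total variation. Then

$$\mathbb P^+(Y(t_1)\le0)+\mathbb P^-(Y(t_1)>0)\ge3/4 .$$

Chebyshev's inequality and (11) give $\epsilon_1/(a\nu)+\nu/a\ge c$. For small $\nu_*$, this implies $\epsilon_1\ge ca\nu/2$.

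### D. Proof of Theorem 7

Suppose the theorem is false. Then there is a sequence of noise levels and protocols, with $N\to\infty$, whose errors are at most $\epsilon>0$ with $\epsilon/\eta^2\to0$.

We use only configurations with $b_1=-2\beta$ and $b_2=2\beta$, and call the other agents *free*. Below, $o(1)$ is uniform over these configurations and over the agents. Let $X_i$ be the realized cost of agent $i$.

**Step 1: realized costs are nearly deterministic.** We claim that

$$\mathbb E|X_i-\mathbb EX_i|\le C\sqrt\epsilon/\eta=o(1).\tag{12}$$

If $\nu=0$, the closed loop is deterministic and (12) is trivial. Let $\nu>0$. Take a smooth, compactly supported function $\phi_0$ of finitely many increments of $W$, with $|\phi_0|\le1$. Put

$$\phi=\phi_0-\mathbb E\phi_0,\qquad \zeta=\eta\sqrt\epsilon,\qquad Z=1+\zeta\phi .$$

Eventually $\frac12\le Z\le\frac32$. Write $d(\mathbb E_tZ)=(\mathbb E_tZ)\,a(t,W)\,dW$. The functional $a$ is bounded, nonanticipating and Lipschitz in the path, and $\|a\|\le C\zeta$. So the equation

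$$\tilde W=W+\int_0^\cdot a(t,\tilde W)\,dt$$

has a strong solution. By Girsanov's theorem, its law has density $Z$ with respect to Wiener measure.

Regard the closed loop processes as functionals of $W$, and let agent $i$ use $u_i(\tilde W)+N\nu\,a(\cdot,\tilde W)$. Then $Y(\tilde W)$ solves the new closed loop, and by uniqueness it is the solution.

The cost of this deviation is $\mathbb E[ZX_i^\Delta]$. Here $X_i^\Delta$ is the realized cost when $\Delta=N\nu\,a(\cdot,W)$ is added to $u_i$ with the other controls fixed. We have $\|\Delta\|\le C\zeta/\eta$. By (F), (9) and the bounds $\|e_i\|\le C\sqrt\epsilon$ and $\|G_i\|\le C$,

$$-\epsilon\le\zeta\,\mathbb E[\phi X_i]+C(\sqrt\epsilon+\zeta)\frac\zeta\eta+C\frac{\zeta^2}{\eta^2}.$$

Thus $-\mathbb E[\phi_0(X_i-\mathbb EX_i)]\le C\sqrt\epsilon/\eta$. Letting $\phi_0$ approximate $-\operatorname{sign}(X_i-\mathbb EX_i)$ proves (12).

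**Step 2: the mean is nearly deterministic.** Let $k=Q^{-1}L^*1$ and $u^0=Q^{-1}K\bar u$. The control $k$ is deterministic, and $Sk$ is a positive multiple of $\sinh(t\sqrt{q/r})$. Hence $\rho=Kk=q\int_\cdot^TSk$ is positive on $[0,T)$.

By Lemma 4(iii) and (iv), up to $o(1)$ in $L^2$,

$$(s_1,u_1)=(-1,\,u^0-k),\qquad (s_2,u_2)=(1,\,u^0+k).$$

Expand the two realized costs and use $Qk=M$. The terms containing $u^0$ cancel, leaving

$$X_2-X_1=-2\int_0^T\rho\,\bar u\,dt+o(1)\quad\text{in }L^1 .$$

By (12) and Lemma 4(ii), the uniformly bounded variable $\int\rho y$ has variance $o(1)$. Since $y$ is a martingale,

$$\operatorname{Var}\int_0^T\rho y=\iint\rho(t')\rho(t'')\operatorname{Var}y(t'\wedge t'')\,dt'dt''\ge\Big(\int_t^T\rho\Big)^2\operatorname{Var}y(t).$$

So $\operatorname{Var}y(t)=o(1)$ for each $t<T$. Put $\alpha=\mathbb E\bar s$. Since $y$ is bounded, it follows that $\bar u=v\alpha+o(1)$ and $\mu=\beta\alpha+o(1)$ in $L^2$.

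Because $v=Q_0^{-1}L^*1$, we have $\langle v,(K-KQ^{-1}K)v\rangle=\beta$. Lemma 4(iii) now gives

$$J_i=C_0+\min_{s=\pm1}\Big[\frac\beta2(s-\alpha)^2-b_is\Big]+o(1),\tag{13}$$

where $C_0$ depends only on $q,r,M,T$.

**Step 3: a pivotal agent.** Call a configuration *left* if $\alpha\le-1/8$ and all free agents have $b_i\le\beta/16$. In a left configuration, Lemma 4(iv) with $\mu'=\beta\alpha$ gives $s_i=-1+o(1)$ for every free agent. Hence $\alpha=-1+o(1)$, and $J_i=C_0+b_i+o(1)$ for these agents.

Start from a left configuration and change the preference of one free agent $i$ to $b$. Assume one of the following:

- (a) $b=-\beta/16$;
- (b) $b=\beta/16$, and at least $N/2-2$ agents still have preference $-2\beta$.

We claim that, for large $N$, the new configuration is left.

In the new configuration, agent $i$ may use its control process from the old one. The laws of the other agents are unchanged, so by uniqueness this reproduces the old trajectories. Evaluating the terminal cost at destination $-1$ bounds the cost of this deviation by $C_0+b+o(1)$.

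Suppose that the new configuration has $\alpha>-1/8$. For $s=-1$, the bracket in (13) is at least $b+\frac\beta2(7/8)^2$. For $s=1$ in case (a), it is at least $-b=b+\beta/8$. For $s=1$ in case (b), Lemma 4(iv) gives $\alpha\le o(1)$, so the bracket is at least $\beta/2-\beta/16-o(1)$.

In all cases $J_i\ge C_0+b+\beta/8-o(1)$, which contradicts (F). This proves the claim. The conclusion $\alpha\le-1/8$ carries no error term, so the claim can be applied any number of times.

Split the free agents into sets $I_+$ and $I_-$ whose sizes differ by at most one. The configuration in which all free agents have preference $-2\beta$ is left. Change the members of $I_+$ to $\beta/16$ one at a time, using (b). Then change the members of $I_-$ to $-\beta/16$, using (a). The final configuration has $\alpha\le-1/8$.

Now reverse all signs in the argument, which does not require the protocol to be symmetric. Start with all free agents at $2\beta$, change $I_-$ to $-\beta/16$, and then change $I_+$ to $\beta/16$. This reaches the same final configuration and gives $\alpha\ge1/8$, a contradiction.
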